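# Conditional average treatment effect estimation from confounded data and a published trial report

Claude

*Autonomous unpublished manuscript*

## Abstract

Observational cohorts are large enough to estimate the conditional average treatment effect (CATE), but they may be confounded. Randomized trials are unconfounded, but often only their publication is available. We study what a trial must publish, before the cohort is known, for the cohort to be used reliably. Reliability with tolerance $r$ means that the mean squared error is at most $r$ if the cohort is unconfounded, and exceeds that of the average treatment effect by at most $r$ under any confounding.

We prove a limit for every class of outcome models whose risks, and their complements, agree within a factor of two. Suppose tables for $k$ prespecified disjoint subgroups of an $n$-patient trial allow reliable estimation. Then a trial of $N=O(nk)$ patients improves on the average effect with no cohort at all, whenever the variance of the CATE is large compared with $r$ and $1/N$. For differentially private reports of any length, the same holds with $N=O(n^2)$.

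The resulting rates are sharp for uniform binary covariates with at least $n$ strata, with or without a constant odds-ratio. They are also sharp for Hölder effects of order at most one on the uniform cube, provided $k\ge n^{1/3}$ in the case of tables. The optimal tables use randomly formed subgroups.

Finally, with sufficiently many strata and an unrestricted CATE, any report that attains a small tolerance $r$ reveals the participation of order $1/r$ patients to someone who holds a pool of candidate records.

## 1 Introduction

Choosing a treatment requires knowing how much it changes the risk of the patient at hand, which is the conditional average treatment effect (CATE). Trials are rarely large enough to estimate this function. Clinical tools such as PREDICT [2] therefore combine a large observational cohort with an effect estimate from the trial literature.

Van Amsterdam and Ranganath [1] examined this practice. They showed that using a known odds-ratio as an offset does not remove unobserved confounding, and they introduced marginally constrained models, which reproduce the trial's marginal odds-ratio. They also proposed a standard for such models: they should be more accurate than the *ATE-baseline*, which assigns the average treatment effect (ATE) to everyone. Their models usually met this standard in experiments with one binary covariate. They left open whether the marginal constraint still helps in higher dimensions.

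Methods that learn a correction for confounding use patient-level trial data [3, 4] or trial estimates for every stratum of interest [5]. With patient-level data the standard of [1] is easy to approach in any dimension. One regresses the trial's treatment contrast on the cohort's prediction, at a cost of order $1/n$ in squared error. The open question is whether a publication can take the place of these data, and what it would have to contain.

We answer this question when the confounding is unrestricted. A method must be accurate if the cohort happens to be unconfounded, and must do little worse than the ATE-baseline otherwise.

First, we construct a report from $k$ randomly formed subgroups. It allows any later observational model to be recalibrated, with an explicit error bound.

Next, we prove a converse for every class of outcome models whose members' risks and complementary risks agree within a factor of two. For improving on the ATE-baseline, an unlimited cohort together with $k$ prespecified disjoint subgroup tables from $n$ patients is worth no more than a trial of $O(nk)$ patients. With a differentially private report it is worth no more than $O(n^2)$ patients. For the discrete, offset and Hölder classes of Section 5, this gives matching upper and lower rates.

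Finally, we show that with many strata and an unrestricted CATE, reliability requires disclosure. Matching the accuracy of patient-level data reveals the participation of a constant fraction of the trial. By contrast, two private numbers suffice if they are requested after the cohort has been analysed.

## 2 Published reports and the average treatment effect baseline

The treatment $T$ and outcome $Y$ are binary. The covariate $X$ takes values in a standard Borel space and has the same known distribution in the trial and the cohort. Norms and inner products refer to $L^2$ of this distribution.

An *outcome model* is a pair $m=(m_0,m_1)$ with $m_t(x)=\Pr(Y_t=1\mid x)$. Its CATE is $\tau=m_1-m_0$. As in [1], the error of an estimate is $\mathrm{PEHE}(\hat\tau)=\|\hat\tau-\tau\|$, and the ATE-baseline has error $\mathrm{SD}(\tau)=\|\tau-\mathbb E\tau\|$.

### 2.1 Reports

The trial has $n$ independent records $Z_i=(X_i,T_i,Y_i)$, with treatment assigned by a fair coin. Write $P_m$ for the law of one record. The variable

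$$R=(2T-1)(2Y-1)\in\{-1,1\}$$

satisfies $\mathbb E[R\mid X]=\tau(X)$.

A *report* $M$ is a possibly randomized function of the records. It may include public random choices $\omega$ made independently of them. The reporting rule may depend on the distribution of $X$ and on the class of outcome models, but not otherwise on the cohort.

We assume that $M$ has a density $K(\cdot\mid z_1,\dots,z_n)$ with respect to a fixed $\sigma$-finite measure. This holds for any finite text. We write $\mathcal L_m$ for the law of $M$. Two kinds of report are of special interest.

- A **$k$-table** partitions the covariate space into at most $k$ subgroups, depending only on $\omega$, and gives the exact treatment-by-outcome table of each. A 1-table contains the trial's marginal odds-ratio.
- A report is **$\alpha$-private** if $K(\cdot\mid z)\le e^\alpha K(\cdot\mid z')$ whenever $z$ and $z'$ differ in one record. This is differential privacy [10].

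### 2.2 Reliability

The analyst knows the observational distribution $q(X,T,Y)$ exactly, and $0<q(T=1\mid X)<1$. Write

$$\tau_q(x)=q(Y=1\mid T=1,x)-q(Y=1\mid T=0,x).$$

We call $q$ *compatible* with $m$ if it is the law of $(X,T,Y_T)$ for some joint distribution of $(X,T,Y_0,Y_1)$ with outcome model $m$. We call it *unconfounded* if also $q(Y=1\mid T=t,x)=m_t(x)$ for both $t$.

**Definition.** A reporting rule and an estimator $\hat\tau(M,q)$ are **$r$-reliable** on a class $\mathcal M$ if, for every $m\in\mathcal M$,

$$\mathbb E\|\hat\tau-\tau\|^2\le \mathrm{SD}(\tau)^2+r\qquad\text{for every compatible }q,\tag{1}$$

$$\mathbb E\|\hat\tau-\tau\|^2\le r\qquad\text{for every unconfounded }q.\tag{2}$$

The ATE-baseline satisfies (1) and $\tau_q$ satisfies (2). The report is needed to achieve both.

**Example 1: a confounded cohort can imitate another outcome model.** Call $\mathcal M$ *narrow* if

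$$m_t'\le 2m_t\quad\text{and}\quad 1-m_t'\le 2(1-m_t)\qquad\text{for all }m,m'\in\mathcal M,\ t\in\{0,1\}.$$

Every class with risks in $[1/3,2/3]$ is narrow. Given two members, let $T$ be a fair coin independent of $X$, and set

$$\Pr(Y_t=1\mid X,T=t)=m_t',\qquad \Pr(Y_t=1\mid X,T\ne t)=2m_t-m_t'.$$

Narrowness makes these valid probabilities. The true outcome model is $m$, while the observational distribution is $P_{m'}$. So the same cohort is unconfounded for $m'$ and compatible with $m$. Our lower bounds use no other form of confounding.

## 3 Marginal constraints from random subgroups

Divide the covariate space into $d$ cells of equal probability, and group the cells into $B$ blocks of equal size. Give each cell $a$ an independent fair sign $\omega_a$. The signs split each block into two subgroups, so $k=2B$. Let $S_{j,+}$ and $S_{j,-}$ be the sums of $R_i$ in the two subgroups of block $j$. They can be read from the $k$-table.

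For a function $u$, let $u(a)$ and $\bar u_j$ be its means in cell $a$ and block $j$. Let $\bar\omega_j$ be the mean sign in block $j$. Define

$$\delta_j(u)=\sum_{a\in j}\omega_a\{u(a)-\bar u_j\},\qquad 
\hat\mu(u)=\frac1n\sum_{j=1}^B\sum_{\pm}\{\bar u_j+\delta_j(u)(\pm1-\bar\omega_j)\}\,S_{j,\pm}.\tag{3}$$

This estimates $\langle\tau,u\rangle$ by comparing the subgroup differences that $u$ predicts with those that the trial observed.

The analyst uses the cohort to choose a linear space $V$ of candidate effects, for example $\mathrm{span}(1,\tau_q)$. The estimate $\hat\tau$ is the element of $V$ that satisfies the marginal constraints

$$\langle\hat\tau,u\rangle=\hat\mu(u)\qquad\text{for all }u\in V.$$

**Theorem 1.** *Let $V$ have dimension $\nu$ and be chosen independently of the trial and the signs. Let $\tau_V$ be the projection of $\tau$ on $V$. Let $\eta$ be the distance from $\tau$ to its cellwise mean, and let $\Omega$ be the largest difference between two cell means of $\tau$ in one block. Then*

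$$\mathbb E\|\hat\tau-\tau_V\|^2\le \eta^2+\nu\left\{\frac1n+\frac{4(\Omega^2+d/n)}{k}\right\}.\tag{4}$$

*Publishing only the signs and the sums $S_{j,\pm}$, with independent Laplace noise of scale $2/\alpha$ on each sum, is $\alpha$-private and adds at most $96\nu d/(\alpha n)^2$ to (4).*

All theorems are proved in the Appendix. Since $\|\hat\tau-\tau\|^2=\|\tau-\tau_V\|^2+\|\hat\tau-\tau_V\|^2$, the estimate competes with the best element of $V$ under any confounding. With $V=\mathrm{span}(1,\tau_q)$, it satisfies (1) and (2) with $r$ equal to the right side of (4).

**Treatment decisions.** Let $V$ consist of the functions that are constant on $\nu$ groups defined by the cohort. The net benefit of treating a set $G$ at threshold $\lambda$ is $\mathbb E[(\tau-\lambda)1_G]$. Treating when $\hat\tau>\lambda$ falls short of the best group-based rule by

$$\mathbb E\big[|\tau_V-\lambda|\,1\{\text{the two rules disagree}\}\big]\le\|\hat\tau-\tau_V\|.$$

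This holds for all thresholds at once. The group-based rules include treating everyone and treating no one.

## 4 Limits of published reports under unobserved confounding

### 4.1 Replacing the cohort by a larger trial

Call a report *reproducible from $N$ patients* on $\mathcal M$ if its law can be estimated from a trial of size $N$. Precisely, there is an estimator $\hat{\mathcal L}$ such that, for every $m\in\mathcal M$,

$$\mathrm{TV}(\hat{\mathcal L},\mathcal L_m)<1/40\quad\text{with probability at least }0.9,$$

where TV is total variation distance.

**Theorem 2.** *Let $\mathcal M$ be any narrow class. Suppose a method is $r$-reliable on $\mathcal M$ and its report is reproducible from $N$ patients. Then there is an estimator $\tilde\tau$, using $N$ trial records and no observational treatments or outcomes, such that for every $m\in\mathcal M$,*

$$\mathrm{PEHE}(\tilde\tau)\le0.91\,\mathrm{SD}(\tau)+5\sqrt r+4/\sqrt N\tag{5}$$

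*with probability at least $0.8$. The last term can be dropped if all members of $\mathcal M$ have the same ATE.*

So wherever $\mathrm{SD}(\tau)^2$ is large compared with $r$ and $1/N$, the larger trial beats the ATE-baseline on its own. The theorem becomes useful because $N$ can be bounded without reference to the complexity of $\mathcal M$.

### 4.2 How many patients reproduce a report

Arrange $nL$ independent records from $P_m$ in a pool $\mathbf Z=(Z_{il})$ with $n$ rows and $L\ge2$ columns. In each row choose a position $U_i$ uniformly and independently, and compute the report from the chosen records. The report has law $\mathcal L_m$. Define its *exposure* by

$$\mathcal E_L=\mathbb E\sum_{i,l}\left(\pi_{il}-\frac1L\right)^2,\qquad \pi_{il}=\Pr(U_i=l\mid \mathbf Z,M).\tag{6}$$

Someone who holds the pool and knows the reporting rule can compute $\pi_{il}$ and name the most probable participant in each row. Because $\max_l\pi_{il}\ge\sum_l\pi_{il}^2$, the expected number of correct names is at least $n/L+\mathcal E_L$. Guessing gives $n/L$.

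**Theorem 3.** *There are universal constants $c,C>0$ such that the following hold on every class of outcome models.*

*(a) A $k$-table is reproducible from $Cnk$ patients.*

*(b) Any report with $\mathcal E_L\le c$ throughout the class is reproducible from $nL$ patients.*

*(c) If $\chi^2\big(K(\cdot\mid z)\,\|\,K(\cdot\mid z')\big)\le\kappa^2$ whenever $z,z'$ differ in one record, the report is reproducible from $C(n+n^2\kappa^2)$ patients.*

*(d) An $\alpha$-private report that takes at most $2^b$ values given $\omega$, with $b\ge1$, is reproducible from $Ce^\alpha nb$ patients.*

Part (c) covers $\alpha$-private reports of any length, with $\kappa=e^\alpha-1$.

It also covers forest plots with overlapping rows, if they carry noise comparable to sampling error. Suppose $k\le n$ statistics each change by at most $2/n$ when one record changes, and each receives independent Gaussian noise of variance $1/n$. Then $\kappa^2=e^{4k/n}-1$, which again gives $N=O(nk)$.

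## 5 Optimal rates and disclosure

### 5.1 Rates

Consider three classes.

- **Discrete.** $X$ is uniform on $\{0,1\}^p$, with $d=2^p\ge\max(n,2)$ strata. The outcome model is unrestricted.
- **Offset.** $X$ is as above, and $\operatorname{logit}m_1=\operatorname{logit}m_0+\beta$ for a known $\beta\ne0$.
- **Hölder.** $X$ is uniform on $[0,1]^p$, and $|\tau(x)-\tau(x')|\le|x-x'|_\infty^s$ for a known $s\in(0,1]$.

Put $\psi(N)=\min(1,d/N)$ for the first two classes and $\psi(N)=N^{-2s/(2s+p)}$ for the third. These are the usual regression rates at sample size $N$. Let $r^*$ be the infimum of the tolerances attainable with a given kind of report.

**Theorem 4.** *The following hold with constants that are universal for the discrete class, depend on $\beta$ for the offset class, and depend on $(s,p)$ for the Hölder class.*

*(a) For $k$-tables with $k\ge2$, and also $k\ge n^{1/3}$ in the Hölder class,*

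$$r^*\asymp\psi(nk)+1/n.$$

*The lower bound holds for every $k\ge1$.*

*(b) For $\alpha$-private reports of any length, with $n^{-1/2}\le\alpha\le1$,*

$$r^*\asymp\psi(\alpha^2n^2)+1/n.$$

*(c) For $k$-tables with a nonrandom partition, $r^*\gtrsim1$ in the discrete class if $k\le d/4$, and $r^*\gtrsim k^{-2s/p}$ in the Hölder class.*

*The lower bounds remain true if the analyst is also given both marginal risks, and hence the marginal odds-ratio, exactly.*

In these classes, $k$ random subgroups multiply the effective trial size by $k$, until the floor of $1/n$ is reached. Part (c) shows that the randomness matters. In the discrete class, vanishing tolerance needs order $d$ fixed subgroups, while $k\gg d/n$ random subgroups suffice as $n$ grows.

### 5.2 Reliability requires disclosure

When $d\gg n^2$, Theorem 4(b) rules out 1-private reports. The next result applies to every report.

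**Theorem 5.** *In the discrete class, let $L\ge2$ and $d\ge80(nL)^2$. If a method is $r$-reliable with $r\le1/3600$, then for some outcome model its report has*

$$\mathcal E_L\ge c/r,$$

*where $c>0$ is universal.*

The condition on $d$ holds with $2\log_2(nL)+7$ or more binary covariates.

The bound is sharp up to a constant. If the first $j$ records are published, then $\mathcal E_L\le j$. Estimating $\langle\tau,u\rangle$ by the mean of $R\,u(X)$ over these records, for $u\in\mathrm{span}(1,\tau_q)$, gives $r\le2/j$. In this regime no report improves on releasing raw records by more than a constant factor in worst-case exposure.

### 5.3 Asking the trial afterwards

These limits disappear if the trial can be consulted once $q$ is known. Let $u$ be $\tau_q$ standardized to mean zero and norm one, with $u=0$ if $\tau_q$ is constant. Let $u^\circ$ be $u$ clipped to $[-\sqrt n,\sqrt n]$.

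The trial returns the sample means of $R$ and $R\,u^\circ(X)$, each with Laplace noise of scale $4/(\alpha\sqrt n)$. One record changes the pair by at most $4/\sqrt n$ in $\ell^1$, so the answer is $\alpha$-private.

Use the two numbers as the coefficients of $1$ and $u$. Each sample mean has variance at most $1/n$, and the clipping bias is at most $\mathbb E u^2/\sqrt n\le1/\sqrt n$. The method is therefore reliable on every class, in every dimension, with

$$r\le\frac3n+\frac{64}{\alpha^2n}.$$

## 6 Discussion

The favourable experiments in [1] cannot be turned into a guarantee against unrestricted confounding in high dimensions. With only the overall trial table and at least $n$ strata, the best tolerance is bounded away from zero. This remains so when the offset assumption is true and the conditional odds-ratio is known. Marginal constraints do give a guarantee when there are enough of them and the subgroups are random.

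Other work on limited trial information addresses different targets. Aloui et al. [6] match trial outcome distributions, and note that this matching does not determine the CATE. Li, Litvin and Manski [7] bound personalized response from reported subgroups. Galanter et al. [8] bound the benefit of individualization from trial summaries, and Shook-Sa et al. [9] transport summary relative effects to treated populations. We know of no earlier minimax theory for the choice of the report.

Several of the tools come from other fields.

- Estimator (3) adapts the random-sign sketch of Alon, Matias and Szegedy [11].
- A quadratic relation between privacy and stability of the output distribution is known from Bun et al. [12]. The private case of Theorem 3(c) is a version of it.
- The pool in (6) follows the supersample of Steinke and Zakynthinou [13].
- The discrete rates have relatives in the communication cost of estimating a correlation [14], in tracing attacks [15], and in the value of shared randomness for testing [16].
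- Theorem 5 is analogous to memorization lower bounds in learning [17, 18]. The latter also uses strong data processing.

The contributions here are the reduction for arbitrary narrow classes, the exposure inequality that bounds its sample size, and the resulting sharp trade-offs for confounded data.

The results have limitations. They concern worst-case confounding, so assumptions on treatment selection that exclude Example 1 may allow more. The trial and cohort share a population, and the cohort is treated as unlimited. Exact tables for overlapping subgroups can reveal records by differencing, so they fall under Theorems 3(b) and 5 but not under the $O(nk)$ bound. The constants in the lower bounds are very small and have not been optimized, and we report no experiments.

## References

1. van Amsterdam WAC, Ranganath R. Conditional average treatment effect estimation with marginally constrained models. arXiv:2204.13975.
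2. Candido dos Reis FJ, et al. An updated PREDICT breast cancer prognostication and treatment benefit prediction model with independent validation. *Breast Cancer Research*. 2017;19:58.
3. Kallus N, Puli AM, Shalit U. Removing hidden confounding by experimental grounding. NeurIPS 2018.
4. Hatt T, Berrevoets J, Curth A, Feuerriegel S, van der Schaar M. Combining observational and randomized data for estimating heterogeneous treatment effects. arXiv:2202.12891.
5. Rosenman E, Basse G, Owen A, Baiocchi M. Combining observational and experimental datasets using shrinkage estimators. arXiv:2002.06708.
6. Aloui A, Dong J, Hasan A, Tarokh V. Conditional average treatment effect estimation under hidden confounders. arXiv:2506.12304.
7. Li S, Litvin V, Manski CF. Partial identification of personalized treatment response with trial-reported analyses of binary subgroups. arXiv:2208.03381.
8. Galanter N, et al. Can the potential benefit of individualizing treatment be assessed using trial summary statistics alone? arXiv:2211.00163.
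9. Shook-Sa BE, et al. Transporting summary measures of relative effects from randomised trials to the treated patient population. arXiv:2609.24305.
10. Dwork C, McSherry F, Nissim K, Smith A. Calibrating noise to sensitivity in private data analysis. TCC 2006.
11. Alon N, Matias Y, Szegedy M. The space complexity of approximating the frequency moments. *Journal of Computer and System Sciences*. 1999;58:137–147.
12. Bun M, et al. Stability is stable: connections between replicability, privacy, and adaptive generalization. STOC 2023.
13. Steinke T, Zakynthinou L. Reasoning about generalization via conditional mutual information. COLT 2020.
14. Hadar U, Liu J, Polyanskiy Y, Shayevitz O. Communication complexity of estimating correlations. STOC 2019.
15. Dwork C, Smith A, Steinke T, Ullman J, Vadhan S. Robust traceability from trace amounts. FOCS 2015.
16. Acharya J, Canonne CL, Tyagi H. Inference under information constraints I. *IEEE Transactions on Information Theory*. 2020.
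17. Attias I, Dziugaite GK, Haghifam M, Livni R, Roy DM. Information complexity of stochastic convex optimization. ICML 2024.
18. Feldman V, Kornowski G, Lyu X. Trade-offs in data memorization via strong data processing inequalities. COLT 2025.
19. Boucheron S, Lugosi G, Massart P. *Concentration Inequalities*. Oxford University Press; 2013.
20. Anantharam V, Gohari A, Kamath S, Nair C. On maximal correlation, hypercontractivity, and the data processing inequality studied by Erkip and Cover. arXiv:1304.6133.

## A Appendix

Write $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$, so that $\mathrm{TV}\le H$. Mutual information $I$ is in nats. Besides the inequalities of Pinsker and Hoeffding, we use four standard results.

- **Efron–Stein** [19]. If $f$ is a function of independent variables and $f_i$ does not depend on the $i$th, then $\operatorname{Var}f\le\sum_i\mathbb E(f-f_i)^2$.
- **Logarithmic Sobolev inequality** [19]. If those variables are fair signs, then $\operatorname{Ent}(f^2)\le2\sum_i\mathbb E(f-f_i)^2$, where $\operatorname{Ent}g=\mathbb E[g\log g]-\mathbb Eg\log\mathbb Eg$.
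- **Strong data processing** [20]. If $(\xi_i,R_i)$ are independent pairs of fair signs with correlation $\varepsilon$, and $\xi\to R\to M$ is a Markov chain, then $I(\xi;M)\le\varepsilon^2I(R;M)$.
- **Fano.** If every fixed guess about a random $\sigma$ succeeds with probability at most $p_0$, then a guess based on data satisfies $\Pr(\text{success})\log(1/p_0)\le I(\sigma;\text{data})+\log2$.

### A.1 Error of the estimator from random subgroups

*Proof of Theorem 1.* The functions $\phi_a=\sqrt d\,1_{\text{cell }a}$ are orthonormal. Put

$$\theta_a=\langle\tau,\phi_a\rangle,\qquad\hat\theta_a=\frac1n\sum_iR_i\phi_a(X_i).$$

Then $\hat\theta_a$ is unbiased, with variance at most $1/n$.

Fix $u$ with $\|u\|=1$, and let $\mathbf u=(\langle u,\phi_a\rangle)_a$. Let $\Pi$ replace each coordinate of a vector by its block mean. Set $v=\mathbf u-\Pi\mathbf u$ and $w=\hat\theta-\Pi\hat\theta$. With a subscript $j$ for restriction to block $j$, equation (3) reads

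$$\hat\mu(u)=\langle\Pi\mathbf u,\hat\theta\rangle+\sum_j\langle\omega,v\rangle_j\langle\omega,w\rangle_j.$$

Given the trial records, this has mean $\langle\mathbf u,\hat\theta\rangle$ and variance

$$\sum_j\sum_{a<a'\in j}(v_aw_{a'}+v_{a'}w_a)^2\le2\sum_j\|v\|_j^2\|w\|_j^2.$$

We have $\mathbb E\|w\|_j^2\le(\Omega^2+d/n)/B$ and $\sum_j\|v\|_j^2\le1$. Also, $\langle\mathbf u,\hat\theta\rangle$ is the sample mean of $R$ times the cellwise mean of $u$, so its variance is at most $1/n$. Hence

$$\operatorname{Var}\hat\mu(u)\le\frac1n+\frac{4(\Omega^2+d/n)}k.$$

The bias is $\langle u,\tau_{\rm cell}-\tau\rangle$, where $\tau_{\rm cell}$ is the cellwise mean of $\tau$. Sum over an orthonormal basis of $V$. By Bessel's inequality the squared biases total at most $\eta^2$, which proves (4).

One record changes the vector of sums by at most $2$ in $\ell^1$, so the Laplace noise gives $\alpha$-privacy. Each noise variable has variance $8/\alpha^2$. The expected sum of the squared weights in braces in (3) is at most

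$$4\sum_j\bar u_j^2+8\sum_j\mathbb E\delta_j(u)^2\le4B+8d\le12d.$$

The noise therefore adds at most $96d/(\alpha n)^2$ for each basis function. ∎

### A.2 Replacing the cohort by a larger trial

*Proof of Theorem 2.* Fix a countable subset of $\mathcal M$ that is dense in $L^2$. From the $N$ records compute $\hat{\mathcal L}$. Select the first $m'$ in the subset with $\mathrm{TV}(\hat{\mathcal L},\mathcal L_{m'})<1/40$, or an arbitrary member if there is none.

Since $\mathrm{TV}(\mathcal L_m,\mathcal L_{m'})\le n\max_t\|m_t-m_t'\|$, such an $m'$ exists whenever $\mathrm{TV}(\hat{\mathcal L},\mathcal L_m)<1/40$. So with probability at least $0.9$, we have $\mathrm{TV}(\mathcal L_m,\mathcal L_{m'})<1/20$.

On this event put $f=\tau-\mathbb E\tau$, $f'=\tau'-\mathbb E\tau'$ and $y=\min(\|f\|,\|f'\|)$. Lemma 1 below, applied in both directions, gives

$$\|f-f'\|\le\|\tau-\tau'\|\le1.06y+6\sqrt r.$$

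Therefore

$$\begin{aligned}
\|f-f'/2\|^2&=\tfrac12\|f\|^2+\tfrac12\|f-f'\|^2-\tfrac14\|f'\|^2\\
&\le\tfrac12\|f\|^2+0.312\,y^2+6.36\,y\sqrt r+18r\\
&\le(0.91\|f\|+5\sqrt r)^2.
\end{aligned}$$

Take $\tilde\tau=\bar R+f'/2$, where $\bar R$ is the mean over the $N$ records. By Chebyshev's inequality, $|\bar R-\mathbb E\tau|\le4/\sqrt N$ with probability at least $15/16$. This proves (5). If the class has a common ATE, use it in place of $\bar R$. ∎

**Lemma 1.** *Suppose a method is $r$-reliable on a narrow class. If two members satisfy $\mathrm{TV}(\mathcal L_m,\mathcal L_{m'})\le1/20$, then*

$$\|\tau-\tau'\|\le1.06\,\mathrm{SD}(\tau)+6\sqrt r.$$

*Proof.* Give the estimator the cohort $q=P_{m'}$. By (2) and Markov's inequality, the event $\|\hat\tau-\tau'\|\le\sqrt{20r}$ has probability at least $19/20$ under $\mathcal L_{m'}$. It then has probability at least $9/10$ under $\mathcal L_m$.

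By Example 1, $q$ is compatible with $m$. So (1) gives

$$\tfrac9{10}\big(\|\tau-\tau'\|-\sqrt{20r}\big)_+^2\le\mathrm{SD}(\tau)^2+r.$$

Taking square roots proves the claim. ∎

### A.3 Reproducing a report

*Proof of Theorem 3.* By Markov's inequality, it suffices to obtain $\mathbb EH^2(\hat{\mathcal L},\mathcal L_m)\le1/16000$.

**(a)** Given $\omega$, the report is multinomial with $n$ draws and at most $4k$ categories. For every $\omega$, estimate the category probabilities $p_\omega$ by their frequencies $\hat p_\omega$ in the $N$ records. Using $(\sqrt x-\sqrt y)^2\le(x-y)^2/y$ gives $\mathbb EH^2(\hat p_\omega,p_\omega)\le4k/N$.

Let $\hat{\mathcal L}$ draw $\omega$ and then the estimated multinomial. Squared Hellinger distance is subadditive over products and does not increase on passing to counts. Averaging over $\omega$ gives $\mathbb EH^2\le4nk/N$.

**(b)** Arrange $N=nL$ records as the pool. Let $\hat{\mathcal L}$ be the law of $M$ given the pool, with density $\rho$. It can be computed from the reporting rule, and $\mathbb E\rho$ is the density of $\mathcal L_m$.

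Let $\rho^{-il}$ be the density given the pool and the event $U_i\ne l$. It does not depend on $Z_{il}$. By Bayes' rule,

$$\rho^{-il}=\rho\,\frac{1-\pi_{il}}{1-1/L}.$$

Since $(1-\sqrt y)^2\le(1-y)^2$ for $y\ge0$, and $L\ge2$,

$$\sum_{i,l}\big(\sqrt\rho-\sqrt{\rho^{-il}}\big)^2\le4\rho\sum_{i,l}\left(\pi_{il}-\frac1L\right)^2.\tag{7}$$

At each value of the report, $\mathbb E(\sqrt\rho-\sqrt{\mathbb E\rho})^2\le2\operatorname{Var}\sqrt\rho$, because $\mathbb E\sqrt\rho\le\sqrt{\mathbb E\rho}$. Apply Efron–Stein and (7), and integrate over the report. This gives the exposure inequality

$$\mathbb EH^2(\hat{\mathcal L},\mathcal L_m)\le8\mathcal E_L.$$

**(c)** Let $\rho_{il}$ be the density given the pool and $U_i=l$. The laws $\rho_{il}$ and $\rho$ are mixtures over samples that can be paired to differ in at most one record. Joint convexity gives $\chi^2(\rho_{il}\|\rho)\le\kappa^2$.

Since $\pi_{il}=\rho_{il}/(L\rho)$, each term of (6) has expectation at most $\kappa^2/L^2$. Thus $\mathcal E_L\le n\kappa^2/L$, and (b) applies with $L=O(1+n\kappa^2)$.

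**(d)** Privacy gives $\pi_{il}\le e^\alpha/L$. On $(0,e^\alpha/L]$ the function $x\log x$ has second derivative at least $Le^{-\alpha}$. Hence

$$\sum_l\left(\pi_{il}-\frac1L\right)^2\le\frac{2e^\alpha}L\sum_l\pi_{il}\log(L\pi_{il}).$$

The last sum has expectation $I(U_i;M\mid\mathbf Z)$. Given the pool, the $U_i$ and $\omega$ are independent, so

$$\sum_iI(U_i;M\mid\mathbf Z)\le I(U;M\mid\mathbf Z)\le b\log2.$$

Thus $\mathcal E_L\le2e^\alpha b/L$, and (b) applies with $L=O(e^\alpha b)$. ∎

### A.4 Optimal rates

*Proof of Theorem 4.*

**Upper bounds.** Apply Theorem 1 with $V=\mathrm{span}(1,\tau_q)$. The estimate $\hat\tau=0$ always has tolerance at most $1$.

In the discrete and offset classes, use the strata as cells, so that $\eta=0$. Let $B$ be the largest power of two not exceeding $\min(k/2,d)$. Since $\Omega^2\le4\le4d/n$, the bound (4) is $O\{d/(nk)+1/n\}$.

In the Hölder class, use nested cubic grids with $D_0$ blocks and $D$ cells per side, where

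$$D_0=\lfloor(k/2)^{1/p}\rfloor,\qquad D=D_0\big\lceil(nk)^{1/(2s+p)}/D_0\big\rceil.$$

Then $\eta\le D^{-s}$ and $\Omega\le D_0^{-s}$, so (4) is

$$O\{\psi(nk)+1/n+k^{-1-2s/p}\}.$$

Put $y=2s/p$. If $n\le k^3$, then $(nk)^{y/(1+y)}\le k^{4y/(1+y)}\le k^{1+y}$. So the last term is at most $\psi(nk)$.

For private reports take $B=d$, so that $\Omega=0$. The bound becomes $O\{\eta^2+1/n+d/(\alpha n)^2\}$. In the Hölder class, take $\lceil(\alpha n)^{2/(2s+p)}\rceil$ cells per side.

**A general lower bound.** Suppose the class contains a narrow family indexed by $\sigma\in\{-1,1\}^J$, with common marginal risks and

$$\tau_\sigma=\mathrm{ATE}+\sum_{j=1}^J\sigma_jg_j,\qquad \mathrm{KL}(P_\sigma\|P_{\sigma'})\le Av.$$

Here the $g_j$ are orthogonal, have mean zero and satisfy $\|g_j\|^2=v/J$. Thus $\mathrm{SD}(\tau_\sigma)^2=v$. We make two claims.

1. If $Anv\le1/200$, then $r\ge v/41$.
2. If the report is reproducible from $N$ patients, $J\ge40$ and $ANv\le J/50$, then $r\ge v/15625$.

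For claim 1, Pinsker's inequality gives $\mathrm{TV}(\mathcal L_\sigma,\mathcal L_{-\sigma})\le1/20$. Lemma 1 then gives $2\sqrt v\le1.06\sqrt v+6\sqrt r$.

For claim 2, suppose it fails. Theorem 2 then supplies an estimator within $0.95\sqrt v$ of $\tau_\sigma$ with probability at least $0.8$. If a fixed function $f$ is this close, the cosine between $f-\mathrm{ATE}$ and $\sum_j\sigma_jg_j$ is at least $\sqrt{1-0.95^2}$. For uniform $\sigma$, Hoeffding's inequality bounds the probability of this by $e^{-J/21}$.

The $N$ records carry at most $ANv$ nats about $\sigma$. Fano's inequality gives $0.8J/21\le J/50+\log2$, which is false for $J\ge40$.

**The families.** In the discrete and Hölder classes, take $m_1=(1+\tau_\sigma)/2$ and $m_0=(1-\tau_\sigma)/2$, with ATE zero and $|\tau_\sigma|\le1/3$. This family is narrow. Bounding KL by $\chi^2$ shows that $A=5$ is valid.

- *Discrete.* Pair the strata, so that $J=d/2$. Let $g_j$ equal $\varepsilon$ on one stratum of pair $j$, $-\varepsilon$ on the other, and zero elsewhere. Any $v=\varepsilon^2\le1/9$ is available.
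- *Hölder.* Fix a nonzero Lipschitz function on $[0,1]^p$ that has mean zero and vanishes on the boundary. Place a rescaled copy, multiplied by $cD^{-s}$, on each of $J=D^p$ cubes. For small $c$, every combination with coefficients in $[-1,1]$ meets the Hölder condition and is bounded by $1/3$. Any $v\le c'D^{-2s}$ is available, for a constant $c'>0$.
- *Offset.* Give the two strata of pair $j$ untreated log-odds $\sigma_jh$ and $-\sigma_jh$. As a function of the untreated log-odds, the CATE has a nonzero derivative at zero because $\beta\ne0$. For small $h$ the family is narrow and has the required form, with $v\asymp h^2$ and $A$ depending only on $\beta$.

Claim 1 gives $r\gtrsim1/n$ in each class.

Now take $N\ge n$. In the discrete and offset classes with $d\ge80$, claim 2 applies with $v$ a small multiple of $\min(1,d/N)$. If $d<80$, the bound $r\gtrsim1/n$ already implies $r\gtrsim\psi(N)$. In the Hölder class, take $D=\lceil40N^{1/(2s+p)}\rceil$ and let $v$ be a small multiple of $D^{-2s}$.

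So in all cases $r\gtrsim\psi(N)+1/n$. Theorem 3 gives $N=O(nk)$ in (a) and $N=O(\alpha^2n^2)$ in (b).

**Nonrandom partitions.** Use the discrete family with $\varepsilon=1/3$, or the Hölder family with $D=\lceil(2k)^{1/p}\rceil$ and $v=c'D^{-2s}$. In both cases $J\ge2k$.

Consider the coefficients $\sigma\in[-1,1]^J$ for which $\tau_\sigma$ integrates to zero over every subgroup. They form a nonempty polytope cut out by at most $k$ linear equations. A vertex has at least $J-k$ coordinates equal to $\pm1$, so $\|\tau_\sigma\|^2\ge v/2$ there.

Its tables have the same law as under $m_0=m_1=1/2$, for which the CATE is zero. Lemma 1 gives $r\ge v/72$, proving (c).

Within each family above the marginal risks are constant, so giving them to the analyst changes nothing. ∎

### A.5 Reliability requires disclosure

*Proof of Theorem 5.* Use the discrete family from A.4 with $\varepsilon=20\sqrt r\le1/3$. Note that $r>0$ by claim 1. Draw $\sigma$ and $\sigma'$ independently and uniformly.

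With probability at least $1/2$ they differ in at least half their coordinates. In that case

$$\|\tau_\sigma-\tau_{\sigma'}\|\ge\sqrt2\,\varepsilon>1.06\,\varepsilon+6\sqrt r.$$

Lemma 1 therefore gives

$$\mathbb E\,\mathrm{TV}(\mathcal L_\sigma,\mathcal L_{\sigma'})\ge1/40.\tag{8}$$

Generate the report through the pool. Let $\mathbf W$ collect the pool's covariates and treatments, which are independent of $\sigma$. Let $G$ be the event that no two pool members fall in the same pair of strata. Then $\Pr(G^c)\le(nL)^2/d\le1/80$.

Write $I_w=I(\sigma;M\mid\mathbf W=w)$. Conditional on $\mathbf W=w$, Pinsker's inequality and the triangle inequality bound the expected total variation between the two report laws by $\sqrt{2I_w}$. Convexity of total variation and (8) give $\mathbb E[1_G\sqrt{2I_{\mathbf W}}]\ge1/80$. Hence

$$\mathbb E[1_GI_{\mathbf W}]\ge1/12800.\tag{9}$$

Fix $w\in G$. The signs $\xi_{il}=\tau_\sigma(X_{il})/\varepsilon$ are independent and fair, and the pairs $(\xi_{il},R_{il})$ are independent with correlation $\varepsilon$. Moreover $\sigma\to\xi\to R\to M$ is a Markov chain. Strong data processing gives

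$$I_w\le\varepsilon^2I(R;M\mid\mathbf W=w)=\varepsilon^2\int\operatorname{Ent}(\rho).$$

Here $\rho$ is the density from A.3, viewed as a function of the fair signs $R_{il}$, and the integral is over values of the report. Apply the logarithmic Sobolev inequality to $\sqrt\rho$, and then (7):

$$I_w\le8\varepsilon^2\,\mathbb E\Big[\sum_{i,l}(\pi_{il}-1/L)^2\ \Big|\ \mathbf W=w\Big].$$

Combined with (9), this shows that the average of $\mathcal E_L$ over $\sigma$ is at least $1/(102400\,\varepsilon^2)$. Since $\varepsilon^2=400r$, some member of the family has $\mathcal E_L\ge c/r$. ∎
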